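# Optimal Regularization under Creator Competition: A Sharp Universal Bound, the Exact Limit, and Many Users

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that estimates user features by ridge regression must choose the penalty knowing that creators will tailor their content to the estimates. For one user and a catalog of $\mathcal N_T$ trend items and $\mathcal N_N$ niche items, Wang, Xu and Li (2025) proved that the welfare-optimal penalty is $O(\mathcal N_T^{1/2+\alpha})$ for every $\alpha>0$ when the two groups grow in proportion. We show that it is less than $1$ in every instance of their game, and that the constant $1$ cannot be lowered.

We then allow general catalogs, heterogeneous users and any noise of finite variance. When creators are plentiful, welfare is unimodal in the penalty, and its maximizer converges to a constant given in closed form. For arbitrarily many users and marginal-contribution rewards, we prove a sublinear bound that holds for every equilibrium selection. It is $O(n^{1/4})$ for $n$ creators in two dimensions. These results establish that competition lowers the optimal penalty in markets of trend-preferring users. They also show that a single niche-preferring user can reverse the comparison.

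## 1 Introduction

Recommendation platforms learn what users want from noisy feedback, and they regularize to control the noise. With a fixed catalog, the resulting bias matters only when it changes a ranking. When creators compete, they produce content that matches the estimate, so the bias becomes part of what users consume. The best penalty $\lambda$ can therefore differ greatly between the two situations.

Wang, Xu and Li (2025) formalized this in their $C^3_{BV}$ framework and analyzed a single-user instance called the PreNT game. For a trend-preferring user and sufficiently large noise, the optimal non-strategic penalty grows at least linearly with the catalog. Their main theorem (Theorem 4.4) states that strategic welfare is strictly decreasing beyond a finite threshold, and that this threshold is $O(\mathcal N_T^{1/2+\alpha})$ when $\mathcal N_T/\mathcal N_N$ is fixed. To our knowledge this is the best existing bound. It does not determine the order of the optimal penalty, and it separates the two platforms only asymptotically. Markets with several users are treated there by extrapolation and simulation.

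Our contributions are the following.

1. **A sharp universal bound.** Let $\tau<1$ be the ratio of the noise bound to the limit that the PreNT game imposes on it. Strategic welfare is strictly decreasing on $[\tau^2,\infty)$, for all group sizes and all preferences. For each $\tau$, the threshold $\tau^2$ is best possible (Theorem 1).
2. **The exact limit.** For general catalogs and populations, we prove that the optimal penalty is eventually unique, and we compute its limit (Theorem 2). In the PreNT game it is eventually exactly zero if the user's ratio of trend to niche preference is below an explicit threshold.
3. **Arbitrarily many users.** Under marginal-contribution rewards, the optimal penalty is sublinear in the number of creators, uniformly over the number of users and the choice of equilibrium (Theorem 3).

## 2 Related Works

**Bias-variance tradeoff.** Under squared error, some positive ridge penalty always improves on least squares (Hoerl and Kennard, 1970). Our objective depends only on the direction of the estimate, and a zero penalty can be optimal for it. Dobriban and Wager (2018) study a related cosine criterion for discriminant analysis in high dimension, whereas our dimension is fixed. Feng et al. (2022) and Iyer and Ke (2024) let competing firms choose their own bias. Here the platform chooses it.

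**Content recommendation and online platforms.** Equilibria among creators are studied by Hron et al. (2023), Jagadeesan et al. (2023) and Yao et al. (2023a). Yao et al. (2023b) introduced backward rewarding mechanisms and proved their potential structure. From Wang, Xu and Li (2025) we take the model, the non-strategic analysis, and the reduction of equilibrium welfare to an expected cosine. Their bound comes from making the bias exceed a high-probability bound on the noise. We instead use the cancellation of the noise in expectation.

**Other competition frameworks.** Our treatment of many users adapts the swap arguments used to analyze local search for clustering (Arya et al., 2004; Kanungo et al., 2004) and games with marginal-contribution payoffs (Vetta, 2002).

## 3 Model

### 3.1 Preliminaries

There are $m$ users $u_1,\dots,u_m\in\mathbb R^d\setminus\{0\}$, where $d\ge2$, and a catalog of unit vectors $v_1,\dots,v_n$ spanning $\mathbb R^d$. The platform observes $R_{ij}=\langle u_i,v_j\rangle+\epsilon_{ij}$. The noise terms are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. For $\lambda\ge0$ the platform computes
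$$
\hat u_i=\Big(\sum_j v_jv_j^\top+\lambda I\Big)^{-1}\sum_jR_{ij}v_j,\qquad \hat w_i=\frac{\hat u_i}{\|\hat u_i\|}.
$$

### 3.2 Creator Competition

Each of $n$ creators chooses a vector $s_j$ in a set $\mathcal S$, which is either the unit sphere or its nonnegative part. We assume that, almost surely, $\hat u_i\ne0$ and $\hat w_i\in\mathcal S$ for all $\lambda$. For the nonnegative sphere this is the convention of Wang, Xu and Li, and it holds automatically in the PreNT game. The whole sphere accommodates unbounded noise.

Let $s_{ik}$ be the item with the $k$-th largest estimated score for user $i$, and write $t_{ik}=\langle s_{ik},\hat u_i\rangle$ for that score. Fix $K<n$ and weights $r_1\ge\dots\ge r_K>0$ with sum $r$. User welfare is $\sum_i\sum_{k\le K}r_k\langle s_{ik},u_i\rangle$.

We consider two kinds of rewards.

- **Exposure rewards.** Each user divides one unit among the top $K$ creators, in shares that are nonincreasing in rank. Ties are broken uniformly at random. Softmax shares are an example.
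- **Marginal-contribution rewards.** Let $\Phi(\mathbf s)=\sum_i\sum_{k\le K}r_kt_{ik}$. Creator $j$ earns $\pi_j=\Phi(\mathbf s)-\Phi(\mathbf s_{-j})$. Thus rank $l$ for user $i$ pays $\sum_{k=l}^K r_k(t_{ik}-t_{i,k+1})$. This is the mechanism $BRCM^*$ of Yao et al. (2023b).

### 3.3 Non-Strategic vs. Strategic Platforms

Let $W_{\rm non}(\lambda)$ be expected welfare when $s_j=v_j$ for all $j$. Let $W_{\rm str}(\lambda)$ be expected welfare under a measurable selection of pure Nash equilibria (PNE). We write $\lambda^*_{\rm non}$ and $\lambda^*_{\rm str}$ for maximizers of these functions.

Call a profile *saturated* if at least $K$ creators choose $\hat w_i$, for every user $i$. Saturated profiles have expected welfare
$$
W_{\rm sat}(\lambda)=r\sum_{i=1}^m\mathbb E\langle u_i,\hat w_i\rangle. \tag{1}
$$
The proof of Theorem 4.4 of Wang, Xu and Li analyzes this function with $m=1$.

## 4 Theories

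We state the game of Wang, Xu and Li with $m$ users. Their version is $m=1$.

**Definition 1 (PreNT game).** The catalog consists of $\mathcal N_T$ copies of $v_T$ and $\mathcal N_N$ copies of $v_N$. The two vectors are nonnegative and orthonormal, and $\mathcal N_T>\mathcal N_N\ge1$. Users are $u_i=\theta_{T,i}v_T+\theta_{N,i}v_N$ with positive coefficients. Put
$$
C=\frac{\mathcal N_T}{\mathcal N_N},\qquad \gamma=\frac{C-1}{C+1}.
$$
The noise satisfies $|\epsilon_{ij}|\le\bar E$, where
$$
\tau:=\frac{\bar E}{\gamma\,\min_i\min(\theta_{T,i},\theta_{N,i})}<1 .
$$

We take $d=2$, since further coordinates affect neither $W_{\rm non}$ nor $W_{\rm sat}$.

Fix a user, and let $\bar\epsilon_T,\bar\epsilon_N$ be that user's average noise in the two groups. Then $\hat u$ is a positive multiple of $\rho\,(\theta_T+\bar\epsilon_T)v_T+(\theta_N+\bar\epsilon_N)v_N$, where
$$
\rho=\rho(\lambda)=1+\frac{\lambda(\mathcal N_T-\mathcal N_N)}{\mathcal N_N(\mathcal N_T+\lambda)}. \tag{2}
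$$
The function $\rho$ is strictly increasing, starts at $1$ and tends to $C$. All proofs are in the Appendix.

### 4.1 Non-Strategic Platform Analysis

The baseline is a multi-user form of Theorem 4.1 of Wang, Xu and Li.

**Proposition 1.** *Consider a PreNT game with $K\le\mathcal N_N$, noise uniform on $[-\bar E,\bar E]$, and $\theta_{T,i}>\theta_{N,i}$ for all $i$. Then $W_{\rm non}$ attains its maximum, and every maximizer satisfies*
$$
\lambda^*_{\rm non}\ge\mathcal N_N\Delta,\qquad \Delta:=\max_i\frac{2\bar E-\theta_{T,i}+\theta_{N,i}}{\theta_{T,i}-\bar E}.
$$

### 4.2 Strategic Platform Analysis

With one user, the profile in which everyone chooses $\hat w_1$ is a saturated PNE whenever rewards are nondecreasing in a creator's own score (Wang, Xu and Li, Proposition 4.3). Excluding other equilibria takes more than weak monotonicity, as constant rewards show. The following condition suffices.

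**Proposition 2.** *Under exposure or marginal-contribution rewards, if $n>mK$ then every PNE is saturated. If $n>m(K+1)$, a PNE exists, and hence $W_{\rm str}=W_{\rm sat}$ for every selection.*

Our main result replaces the bound $O(\mathcal N_T^{1/2+\alpha})$ by a constant.

**Theorem 1 (sharp universal bound).** *In every PreNT game,*
$$
W_{\rm sat}'(\lambda)<0\qquad\text{for all }\lambda\ge\tau^2 .
$$
*Hence every maximizer of $W_{\rm sat}$ is less than $\tau^2<1$. Conversely, for every $\tau\in(0,1)$ and $\delta>0$, there is a single-user PreNT game with this value of $\tau$ whose unique maximizer exceeds $\tau^2-\delta$.*

To locate the maximizer exactly, we pass to general catalogs. Let $n\to\infty$ with $d$, the attention weights and the noise law fixed. The number of users may depend on $n$.

**Assumption 1.**

1. The matrices $n^{-1}\sum_jv_jv_j^\top$ converge to a positive definite matrix $S$.
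2. All users lie in a fixed compact subset of $\mathbb R^d\setminus\{0\}$, and their empirical distribution converges weakly to a law $\nu$.
3. The law $\nu$ is not concentrated on eigenvectors of $S$.

Put $A=S^{-1}$. For $e=u/\|u\|$, define $a(u)=e^\top Ae$ and $V(u)=e^\top A^2e-a(u)^2$. We have $V(u)\ge0$, with equality exactly when $u$ is an eigenvector. Set
$$
\Lambda=\sigma^2\,\frac{\displaystyle\int\frac{\operatorname{tr}A^2-a(u)\operatorname{tr}A-3V(u)}{\|u\|}\,d\nu(u)}{\displaystyle\int\|u\|\,V(u)\,d\nu(u)}. \tag{3}
$$

**Theorem 2 (exact limit).** *Under Assumption 1, for all large $n$ the function $W_{\rm sat}$ has a unique maximizer $\lambda_n^*$. It is strictly increasing on $[0,\lambda^*_n]$ and strictly decreasing on $[\lambda_n^*,\infty)$. Moreover,*
$$
\lambda_n^*\longrightarrow\max(\Lambda,0).
$$
*If $\Lambda<0$, then $\lambda_n^*=0$ for all large $n$.*

**Corollary 1.** *In the single-user PreNT game with $C$, $\theta_T$ and $\theta_N$ fixed,*
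$$
\Lambda=\sigma^2\left[\frac{C\theta_T^2-\theta_N^2}{(C-1)\theta_T^2\theta_N^2}-\frac{3}{\theta_T^2+\theta_N^2}\right]. \tag{4}
$$
*Its sign is the sign of $\theta_T^2/\theta_N^2-\kappa_C$, where*
$$
\kappa_C=\frac{C-1+\sqrt{C^2-C+1}}{C}\in(1,2).
$$

When users outnumber creators, saturation may be impossible, and different equilibria can have different welfare. The next theorem covers this regime.

**Theorem 3 (any number of users).** *Suppose that Assumption 1 holds, that $\mathbb E\epsilon_{ij}^4<\infty$, and that rewards are marginal contributions. Then a PNE always exists. For any selection of PNE, every $\lambda$ with $W_{\rm str}(\lambda)\ge W_{\rm str}(0)$ satisfies*
$$
\lambda=\begin{cases}O(n^{1/4}),&d=2,\\ O\big(n^{1-1/(d-1)}\big),&d\ge3.\end{cases}
$$
*In particular, this holds for every maximizer. The bound requires no relation between $m$ and $n$, and its constant does not depend on the selection.*

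We now compare the two platforms, taking uniform noise and $K\le\mathcal N_N$.

**Trend-preferring users.** Suppose that all users prefer trend content and that $\Delta>0$. At saturated equilibria, Proposition 1 and Theorem 1 give
$$
\lambda^*_{\rm str}<\lambda^*_{\rm non}\qquad\text{whenever }\ \mathcal N_N\ge\tau^2/\Delta.
$$
This condition is explicit and needs no fixed ratio between the groups. Under the hypotheses of Theorem 3, with $C$ fixed and $\Delta$ bounded away from zero, we obtain $\lambda^*_{\rm str}=O(n^{1/4})$ and $\lambda^*_{\rm non}=\Omega(n)$ for any number of users.

**Niche-preferring user.** If $\theta_T<\theta_N$, then $\Lambda<0$. So for fixed $C$ and large $n$, zero is the unique strategic optimum. It is also a non-strategic optimum, because the probability of ranking trend content first is nondecreasing in $\rho$.

**Mixed markets.** A large trend majority is not enough for $\lambda^*_{\rm str}<\lambda^*_{\rm non}$. Take $C=9$ and $\bar E=1/2$. Let $M$ users have $(\theta_T,\theta_N)=(3,1)$ and let one user have $(1,3/2)$, so that $\tau=5/8$.

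On the non-strategic platform, the $M$ trend users always receive trend content. The remaining user receives it when $\rho>(3/2+\bar\epsilon_N)/(1+\bar\epsilon_T)$. This ratio has support $[2/3,4]$, so the error probability at any $\rho>1$ exceeds that at $\rho=1$. Hence $\lambda^*_{\rm non}=0$ uniquely.

By (3), $\Lambda$ is the average of the single-user values (4), with weights $\|u\|V(u)$. The value for $(3,1)$ is positive because $9>\kappa_C$. Thus $\Lambda>0$ for every sufficiently large fixed $M$. Proposition 2 and Theorem 2 then give $\lambda^*_{\rm str}>\lambda^*_{\rm non}$ for all large $n$.

### 4.3 Intuitive Analysis

A penalty $\lambda\ll n$ rotates the estimate by an angle of order $\lambda/n$, while noise rotates it by an angle of order $n^{-1/2}$. Requiring the first rotation to dominate the second leads to $\lambda\approx\sqrt n$.

However, the leading noise term has mean zero. Regularization also shrinks the signal along with the noise, so it barely changes the variance of the direction. What it can correct are second-order effects, which amount to a rotation of order $1/n$. This is why the optimum stays bounded.

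## 5 Conclusion

In the PreNT game the optimal strategic penalty is always below $1$, and no smaller universal constant exists. With plentiful creators, its limit is given by (3) for general catalogs and populations. We do not know whether the exponents in Theorem 3 are optimal, or whether that theorem extends to exposure rewards.

## Appendix: Omitted Proofs

### A.1 Proof of Proposition 1

A user receives $K$ trend items when $\rho(\theta_T+\bar\epsilon_T)>\theta_N+\bar\epsilon_N$, and $K$ niche items when the reverse inequality holds. Ties have probability zero. The two noise averages are independent and have support $[-\bar E,\bar E]$. So the user almost surely receives the preferred type if and only if
$$
\rho\ge\frac{\theta_N+\bar E}{\theta_T-\bar E}.
$$
The right side is less than $(1+\gamma)/(1-\gamma)=C$. Some finite $\lambda$ therefore meets this condition for all users, and the maximizers are exactly the penalties that do. They satisfy $\rho-1\ge\Delta$, while (2) gives $\rho-1\le\lambda/\mathcal N_N$. ∎

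### A.2 Proof of Proposition 2

Let $n>mK$, and suppose that fewer than $K$ creators choose $\hat w_i$. We find a profitable deviation.

Under marginal-contribution rewards, some creator is outside every user's top $K$ and earns zero. Moving to $\hat w_i$ earns a positive amount, because the $K$-th best score of the others for user $i$ is below $\|\hat u_i\|$.

Under exposure rewards, some creator earns at most $m/n<1/K$. A creator who belongs to a tie for first place of size at most $K$ earns at least $1/K$ from that user. So this creator is not at $\hat w_i$, and gains by moving there.

We turn to existence. Under marginal-contribution rewards, any maximizer of the continuous function $\Phi$ on $\mathcal S^n$ is a PNE, for every $m$ (Yao et al., 2023b).

For exposure rewards, let the distinct estimated directions have multiplicities $m_l$. Place $n_l$ creators at direction $l$, with $\sum_l n_l=n$, so as to maximize the potential $\sum_lm_l\sum_{h=1}^{n_l}1/h$ of Rosenthal (1973). Then
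$$
\frac{m_l}{n_l}\ge\frac{m_{l'}}{n_{l'}+1}\qquad\text{whenever }n_l>0 .
$$
Some occupied direction has $m_l/n_l\le m/n$. Hence $n_{l'}+1\ge n/m>K+1$ for every $l'$, and the profile remains saturated after any single deviation. A creator at $l$ earns $m_l/n_l$, would earn $m_{l'}/(n_{l'}+1)$ at another direction $l'$, and would earn zero elsewhere. The profile is therefore a PNE. ∎

### A.3 Proof of Theorem 1

We first bound inverse moments. Let $Z_N$ be the average of $N$ independent uniform signs. For $0<a<1$ define
$$
\psi_N(a)=\mathbb E\frac1{1+aZ_N}-1=\mathbb E\frac{a^2Z_N^2}{1-a^2Z_N^2},
$$
where the second equality holds by symmetry.

**Lemma 1.**

1. *If $Z$ is an average of $N$ independent centered variables in $[-a,a]$, then $\mathbb E(1+Z)^{-1}-1\le\psi_N(a)$.*
2. *The function $\psi_N(a)/a^2$ is nondecreasing, and $\psi_N(a)\le a^2/(N(1-a^2))$.*
3. *We have $\psi_N\big(\tfrac N{N+2}\big)\le\frac1{N+1}$.*

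*Proof.* For part 1 we use the convexity step of Hoeffding (1963). A convex function on $[-a,a]$ lies below its chord. So replacing the summands one at a time by uniform $\pm a$ variables cannot decrease the expectation.

Part 2 follows from the second formula for $\psi_N$, since $Z_N^2\le1$ and $\mathbb EZ_N^2=1/N$.

For part 3, write $1+\frac N{N+2}Z_N=\frac{2(B+1)}{N+2}$ with $B\sim\mathrm{Bin}(N,1/2)$. The claim follows from the classical identity $\mathbb E\frac1{B+1}=\frac{2(1-2^{-N-1})}{N+1}$. ∎

**Lemma 2.** *The number $\eta=\psi_{\mathcal N_T}(\gamma)$ satisfies*
$$
\eta\le\frac13\qquad\text{and}\qquad \mathcal N_T\,\eta<\frac{3\gamma(1+\gamma)}{5-\gamma}.
$$

*Proof.* Write $N=\mathcal N_T\ge2$. Since $C\le N$, we have $\gamma\le\frac{N-1}{N+1}\le\frac N{N+2}$. Lemma 1 gives
$$
\eta\le\frac{\gamma^2(N+2)^2}{N^2(N+1)}\le\frac1{N+1}\le\frac13 .
$$

Suppose $C\le4$, so that $\gamma\le3/5$. We have $N\eta\le\gamma^2/(1-\gamma^2)$, and the second claim follows from
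$$
\gamma(5-\gamma)<3\le3+3\gamma(1-\gamma-\gamma^2)=3(1+\gamma)(1-\gamma^2).
$$

Suppose $C\ge4$. The function $(x+2)^2/(x(x+1))$ is decreasing, so $N\eta\le\gamma^2(C+2)^2/(C(C+1))$. Also $3(1+\gamma)/(5-\gamma)=3C/(2C+3)$. The second claim now follows from
$$
3C^2(C+1)^2-(C-1)(C+2)^2(2C+3)=C(C-4)(C-1)(C+2)+12>0 .\qquad∎
$$

*Proof of the upper bound.* By (1), it suffices to treat one user. Put
$$
X=1+\frac{\bar\epsilon_T}{\theta_T},\qquad Y=1+\frac{\bar\epsilon_N}{\theta_N},\qquad \kappa=\frac{\theta_T^2}{\theta_N^2},\qquad\bar\kappa=\max(\kappa,1).
$$
The variables $X$ and $Y$ are independent with mean one. The summands of $X-1$ are bounded by $\tau\gamma/\sqrt{\bar\kappa}$, and those of $Y-1$ by $\tau\gamma$.

**Step 1: the derivative.** With $q=Y/(\rho X)>0$,
$$
\frac{\partial}{\partial\rho}\langle u,\hat w\rangle
=\frac{\partial}{\partial\rho}\,\frac{\rho\theta_T^2X+\theta_N^2Y}{(\rho^2\theta_T^2X^2+\theta_N^2Y^2)^{1/2}}
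=\frac{\theta_T^2}{\theta_N\rho}\cdot\frac{q(q-1)}{(\kappa+q^2)^{3/2}} .
$$
Both $X$ and $Y$ lie in a compact subset of $(0,\infty)$, so we may differentiate under the expectation. We must therefore show that
$$
\mathbb E\,\frac{q(q-1)}{\mu(q)}<0,\qquad\text{where }\ \mu(q)=\Big(\frac{\kappa+q^2}{\kappa+1}\Big)^{3/2}.
$$

**Step 2: a rational majorant.** Set
$$
c=\frac{3}{3+2\bar\kappa}\le\frac35,\qquad b=1-c\ge\frac25 .
$$
The function $\mu$ is convex and $\mu(1)=1$. By Bernoulli's inequality,
$$
\mu(0)=(1+1/\kappa)^{-3/2}\le\big(1+\tfrac3{2\kappa}\big)^{-1}\le b.
$$
Convexity then gives $\mu(q)\le b+cq$ on $[0,1]$ and $\mu(q)\ge b+cq$ on $[1,\infty)$. Since $q(q-1)$ changes sign at $1$,
$$
\frac{q(q-1)}{\mu(q)}\le G(q):=\frac{q(q-1)}{b+cq}=\frac qc-\frac1{c^2}+\frac{b}{c^2(b+cq)} .
$$

**Step 3: taking expectations.** Let $L=b\rho+c\ge1$. The expression $1/(b+cq)=\rho X/(b\rho X+cY)$ is concave in $X$. By Jensen's inequality,
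$$
\mathbb E\frac1{b+cq}\le\mathbb E\frac{\rho}{b\rho+cY}=\frac\rho L\,\mathbb E\frac1{1+(c/L)(Y-1)} .
$$
Also $\mathbb Eq=\rho^{-1}\mathbb EX^{-1}$ and $G(1/\rho)=(1-\rho)/(\rho L)$. Consequently,
$$
\mathbb EG(q)\le\frac{1-\rho}{\rho L}+\frac{\mathbb EX^{-1}-1}{c\rho}+\frac{b\rho}{c^2L}\Big(\mathbb E\frac1{1+(c/L)(Y-1)}-1\Big).
$$
Lemma 1 and the identity $1/\bar\kappa=2c/(3b)$ give
$$
\mathbb EX^{-1}-1\le\frac{\tau^2\eta}{\bar\kappa}=\frac{2c\tau^2\eta}{3b},\qquad
\mathbb E\frac1{1+(c/L)(Y-1)}-1\le\frac{\tau^2\gamma^2c^2}{\mathcal N_N(L^2-\gamma^2c^2)} .
$$
Therefore
$$
\rho L\,\mathbb EG(q)\le-(\rho-1)+\tau^2Q(\rho), \tag{5}
$$
where
$$
Q(\rho)=\frac{\gamma^2}{\mathcal N_N}\chi(\rho)+\frac{2\eta L}{3b},\qquad \chi(\rho)=\frac{b\rho^2}{L^2-\gamma^2c^2}.
$$

**Step 4: $0<Q'<1$ on $[1,\infty)$.** Factoring the denominator of $\chi$ and using the concavity of $y\mapsto y/(b\rho+y)$, we get
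$$
0<\frac{\rho\chi'}{\chi}=\frac{c(1-\gamma)}{b\rho+c(1-\gamma)}+\frac{c(1+\gamma)}{b\rho+c(1+\gamma)}\le\frac{2c}L .
$$
Moreover $L^2-\gamma^2c^2\ge L^2-c^2=b\rho(L+c)$, so $\chi/\rho\le1/(L+c)$. Thus $0<\chi'\le2c/(1+c)\le3/4$. By Lemma 2,
$$
0<Q'\le\frac34+\frac{2\eta}3\le\frac34+\frac29<1.
$$

**Step 5: $Q(1+\gamma)<\gamma/\mathcal N_N$.** Put $D=1-\gamma+2b\gamma$. At $\rho=1+\gamma$ we have
$$
L=1+b\gamma,\qquad L+\gamma c=1+\gamma,\qquad L-\gamma c=D.
$$
Hence $\chi=b(1+\gamma)/D$ and $1-\gamma\chi=(1-\gamma)L/D$. Using $(1-\gamma)/\mathcal N_N=(1+\gamma)/\mathcal N_T$, we obtain
$$
\frac\gamma{\mathcal N_N}-Q(1+\gamma)=\frac Lb\left[\frac{\gamma(1+\gamma)}{\mathcal N_T}\cdot\frac bD-\frac{2\eta}3\right].
$$
The ratio $b/D$ is increasing in $b$, so it is at least $2/(5-\gamma)$, its value at $b=2/5$. The bracket is then positive by Lemma 2.

**Step 6: conclusion.** Let $\rho_*=1+\tau^2\gamma/\mathcal N_N$, which is at most $1+\gamma$. For $\rho\ge\rho_*$, Steps 4 and 5 yield
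$$
\tau^2Q(\rho)\le\tau^2Q(1+\gamma)+(\rho-\rho_*)<\rho-1 .
$$
So $\mathbb EG(q)<0$ by (5). Finally, $\tau^2<\mathcal N_N$, and hence (2) gives $\rho(\tau^2)\ge\rho_*$. This proves $W_{\rm sat}'(\lambda)<0$ for all $\lambda\ge\tau^2$. ∎

*Proof of sharpness.* We use Theorem 2 and Corollary 1, which are proved independently below. Take an integer $C>1$, let $\theta_N=1<\theta_T$, and let the noise be $\pm\tau\gamma$ with equal probabilities. Formula (4) becomes
$$
\Lambda=\tau^2\gamma^2\left[\frac{C-\theta_T^{-2}}{C-1}-\frac3{1+\theta_T^2}\right].
$$
This tends to $\tau^2$ as $C,\theta_T\to\infty$. Fix $C$ and $\theta_T$ with $\Lambda>\tau^2-\delta$, and then take $\mathcal N_N$ large. ∎

### A.4 Proof of Theorem 2 and Corollary 1

Let $A_n=(n^{-1}\sum_jv_jv_j^\top)^{-1}$, so that $A_n\to A$. Let $\nu_n$ be the empirical law of the users. The least-squares estimate of a user $u$ is $z=u+\xi$, where
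$$
\xi=\frac1nA_n\sum_j\epsilon_jv_j,\qquad \mathbb E\xi=0,\qquad \mathbb E\xi\xi^\top=\frac{\sigma^2}nA_n .
$$
The ridge estimate is $\hat u=(I+\lambda A_n/n)^{-1}z$. Substitute $x=\lambda/(n+\lambda)$, and define for $x\in[0,1]$
$$
F_x=\big((1-x)I+xA_n\big)^{-1},\qquad f(x,z)=\frac{\langle u,F_xz\rangle}{\|F_xz\|}.
$$
Since $\hat u$ is a positive multiple of $F_xz$,
$$
\frac{W_{\rm sat}(\lambda)}{mr}=w_n(x):=\int\mathbb Ef(x,u+\xi)\,d\nu_n(u).
$$

Let $g_n(x)=\int f(x,u)\,d\nu_n(u)$ be the noiseless counterpart of $w_n$. Define $g$ in the same way from $A$ and $\nu$. The function $f$ is jointly smooth in $(x,z,u,A_n)$ for $z\ne0$, and the parameters $(x,u,A_n)$ range over a compact set. Hence $g_n\to g$ in $C^2[0,1]$.

The derivatives $f_x$ and $f_{xx}$ are homogeneous of degree zero in $z$. They are therefore uniformly bounded, which justifies differentiating under the expectation.

**Lemma 3.** *For $H\in\{f_x,f_{xx}\}$, uniformly in $x$ and $u$,*
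$$
\mathbb EH(x,u+\xi)=H(x,u)+\frac{\sigma^2}{2n}\operatorname{tr}\big(A_n\nabla_z^2H(x,u)\big)+o(1/n).
$$

*Proof.* The function $H$ is bounded, and its first three $z$-derivatives are bounded on a ball of fixed radius about $u$. So its second-order Taylor remainder is $O(\|\xi\|^2\min(1,\|\xi\|))$, uniformly.

Fix $\delta>0$. By truncating and centering, write $\epsilon_j=\epsilon_j'+\epsilon_j''$ with both parts centered, $\epsilon_j'$ bounded, and $\operatorname{Var}\epsilon_j''\le\delta$. Split $\xi=\xi'+\xi''$ accordingly. Since $\|\xi\|\le2\max(\|\xi'\|,\|\xi''\|)$,
$$
\|\xi\|^2\min(1,\|\xi\|)\le8\|\xi'\|^3+4\|\xi''\|^2 .
$$
We have $\mathbb E\|\xi'\|^3\le(\mathbb E\|\xi'\|^4)^{3/4}=O_\delta(n^{-3/2})$ and $\mathbb E\|\xi''\|^2\le\delta\operatorname{tr}A_n/n$. Letting $n\to\infty$ and then $\delta\to0$ shows that the expected remainder is $o(1/n)$. ∎

**Lemma 4.** *We have $g_n'(0)=0$, $g''(0)=-\int\|u\|V(u)\,d\nu<0$, and $g'<0$ on $(0,1]$.*

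*Proof.* We compute with the matrix $A$. The same computation applies to $A_n$.

Let $e=u/\|u\|$, $P=I-ee^\top$ and $p=PAe$, so that $\|p\|^2=V(u)$. The component of $F_xe$ along $e$ is $1+O(x)$, and its orthogonal component is $-xp+O(x^2)$. Thus
$$
f(x,u)=\|u\|\big(1-\tfrac12x^2V(u)+O(x^3)\big).
$$
Together with Assumption 1(3), this gives the first two claims.

For the third, work in an orthonormal eigenbasis of $A$, with eigenvalues $\alpha_k$. Let $u^{(k)}$ be the coordinates of $u$, and put
$$
\phi_k=(1-x+x\alpha_k)^{-1},\qquad M_l=\sum_k(u^{(k)})^2\phi_k^l .
$$
Then $f(x,u)=M_1/\sqrt{M_2}$. For $x>0$ we have $\phi_k'=(\phi_k^2-\phi_k)/x$, so
$$
\frac{d}{dx}\log f(x,u)=\frac{M_2^2-M_1M_3}{xM_1M_2}\le0
$$
by Cauchy–Schwarz. Equality holds only if $u$ is an eigenvector. Integrating $f_x(x,u)$ against $\nu$ gives $g'(x)<0$. ∎

**Lemma 5.** *We have*
$$
nw_n'(0)\longrightarrow\sigma^2\int\frac{\operatorname{tr}A^2-a(u)\operatorname{tr}A-3V(u)}{\|u\|}\,d\nu(u)=\Lambda\,|g''(0)| .
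$$

*Proof.* Again we compute with $A$ and keep the notation $e,P,p$. Write $a=a(u)$ and $V=V(u)$. Direct differentiation gives
$$
f_x(0,z)=-\frac{\langle u,Az\rangle}{\|z\|}+\frac{\langle u,z\rangle\langle z,Az\rangle}{\|z\|^3}.
$$
For $y\perp e$,
$$
\frac{f_x(0,e+y)}{\|u\|}=-\frac{a+\langle p,y\rangle}{(1+\|y\|^2)^{1/2}}+\frac{a+2\langle p,y\rangle+\langle y,Ay\rangle}{(1+\|y\|^2)^{3/2}}
=\langle p,y\rangle+\langle y,Ay\rangle-a\|y\|^2+O(\|y\|^3).
$$
Write $\xi/\|u\|=he+y$ with $y\perp e$. By homogeneity, evaluating at $z=u+\xi$ amounts to replacing $y$ by $y/(1+h)$. The quadratic part of $f_x(0,u+\xi)/\|u\|$ is therefore
$$
\langle y,Ay\rangle-a\|y\|^2-h\langle p,y\rangle .
$$
When $he+y$ has covariance $\sigma^2A/(n\|u\|^2)$, this has expectation
$$
\frac{\sigma^2}{n\|u\|^2}\big[\operatorname{tr}(PAPA)-a\operatorname{tr}(PA)-V\big].
$$
Now $\operatorname{tr}(PAPA)=\operatorname{tr}A^2-2V-a^2$ and $\operatorname{tr}(PA)=\operatorname{tr}A-a$. So the bracket equals $\operatorname{tr}A^2-a\operatorname{tr}A-3V$.

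Apply this computation to $A_n$ in Lemma 3, use $f_x(0,u)=0$, and pass to the limit. ∎

*Proof of Theorem 2.* By Lemma 4 and convergence in $C^2$, there are $c_0,x_0>0$ such that, for large $n$, we have $g_n'(x)\le-c_0x$ on $[0,1]$ and $g_n''\le-2c_0$ on $[0,x_0]$. Lemma 3 then gives a constant $B_0$ such that, for large $n$,
$$
w_n'(x)\le-c_0x+\frac{B_0}n\ \text{ on }[0,1],\qquad w_n''(x)\le-c_0\ \text{ on }[0,x_0]. \tag{6}
$$
Thus $w_n'$ is negative beyond $B_0/(c_0n)$ and strictly decreasing on $[0,x_0]$. This proves strict unimodality, with maximizer $x_n^*=O(1/n)$.

If $w_n'(0)\le0$, then $x_n^*=0$. Otherwise $w_n'(x_n^*)=0$, and the mean value theorem gives $x_n^*=w_n'(0)/|w_n''(\tilde x_n)|$ for some $\tilde x_n\in(0,x_n^*)$. Since $w_n''\to g''$ uniformly, both cases give
$$
nx_n^*=\frac{\max(nw_n'(0),0)}{|g''(0)|+o(1)}\longrightarrow\max(\Lambda,0)
$$
by Lemma 5. The penalty $\lambda_n^*=nx_n^*/(1-x_n^*)$ has the same limit. If $\Lambda<0$, then $w_n'(0)<0$ for large $n$, so $\lambda_n^*=0$. ∎

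*Proof of Corollary 1.* Formula (3) is invariant under scaling $A$, so we may take $A=\operatorname{diag}(1,C)$ in the basis $(v_T,v_N)$. Then
$$
V(u)=\frac{(C-1)^2\theta_T^2\theta_N^2}{\|u\|^4},\qquad \operatorname{tr}A^2-a(u)\operatorname{tr}A=\frac{(C-1)(C\theta_T^2-\theta_N^2)}{\|u\|^2}.
$$
Substitution gives (4). With $\kappa=\theta_T^2/\theta_N^2$, this is a positive multiple of $C\kappa^2-2(C-1)\kappa-1$. The polynomial equals $1-C$ at $\kappa=1$ and $3$ at $\kappa=2$, and its only positive root is $\kappa_C$. ∎

### A.5 Proof of Theorem 3

Existence of a PNE was shown in A.2. We first prove that every equilibrium is close to saturated on average.

**Lemma 6.** *Suppose that $\mathcal S$ is partitioned into $J\le n/(2K)$ cells of diameter at most $\ell$. Under marginal-contribution rewards, every PNE satisfies*
$$
\mathcal D:=\sum_i\sum_{k\le K}\|\hat u_i\|\,\|s_{ik}-\hat w_i\|^2\le9\,(r_1/r_K)^2\,\ell^2\,T,\qquad T:=K\sum_i\|\hat u_i\|.
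$$

*Proof.* Regard $\Phi$ as a function of a multiset of at least $K$ items, and put $\bar r(l)=\sum_{k\le\min(l,K)}r_k$. User $i$ contributes
$$
-r\|\hat u_i\|+\int_{-\|\hat u_i\|}^{\|\hat u_i\|}\bar r\big(\#\{j:\langle s_j,\hat u_i\rangle>t\}\big)\,dt
$$
to $\Phi$. Since $\bar r$ is nondecreasing and concave, $\Phi$ is monotone and submodular. At a PNE $\mathbf s$, every $y\in\mathcal S$ and every $j$ therefore satisfy
$$
\Phi(\mathbf s+y)-\Phi(\mathbf s)\le\Phi(\mathbf s_{-j}+y)-\Phi(\mathbf s_{-j})\le\pi_j .
$$

Let $\mathbf y$ consist of $K$ copies of one point from each cell. It has at most $n/2$ items, so monotonicity and submodularity give
$$
\Phi(\mathbf y)-\Phi(\mathbf s)\le\frac n2\min_j\pi_j.
$$
Each score can be written as $\langle s,\hat u_i\rangle=\|\hat u_i\|(1-\|s-\hat w_i\|^2/2)$. Every $\hat w_i$ is within $\ell$ of $K$ items of $\mathbf y$. Hence
$$
\frac{r_K\mathcal D}2-\frac{r_1\ell^2T}2\le\Phi(\mathbf y)-\Phi(\mathbf s)\le\frac n2\min_j\pi_j. \tag{7}
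$$

Call a creator *crowded* if its cell contains more than $K$ creators. At least $n-KJ\ge n/2$ creators are crowded. A crowded creator $j$ earns nothing from user $i$ unless it is in that user's top $K$. In that case it earns at most $r_1(\langle s_j,\hat u_i\rangle-t_{i,K+1})$. At least $K+1$ creators lie within distance $\|s_j-\hat w_i\|+\ell$ of $\hat w_i$, so this payment is at most
$$
r_1\|\hat u_i\|\big(\ell\,\|s_j-\hat w_i\|+\ell^2/2\big).
$$
Summing and applying Cauchy–Schwarz, we get
$$
\frac n2\min_j\pi_j\le\sum_{j\text{ crowded}}\pi_j\le r_1\Big(\ell\sqrt{T\mathcal D}+\frac{\ell^2T}2\Big).
$$
Together with (7), this shows that $\zeta=\sqrt{\mathcal D/T}/\ell$ satisfies $\zeta^2\le2(r_1/r_K)(\zeta+1)$. Since $r_1/r_K\ge1$, it follows that $\zeta\le3r_1/r_K$. ∎

*Proof of Theorem 3.* The sphere and its nonnegative part admit partitions as in Lemma 6 with $\ell=O(n^{-1/(d-1)})$.

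Let $z_i=u_i+\xi_i$ be the least-squares estimates. The ratios $\|\hat u_i\|/\|z_i\|$ lie between the extreme eigenvalues of $(I+\lambda A_n/n)^{-1}$. Those eigenvalues have a bounded ratio, uniformly in $\lambda$. Lemma 6 therefore gives
$$
\sum_{i}\sum_{k\le K}\|z_i\|\,\|s_{ik}-\hat w_i\|^2\le O(\ell^2)\sum_i\|z_i\| . \tag{8}
$$

For a family $\mathbf y=(y_{ik})$ of random vectors, define the norm
$$
\|\mathbf y\|_*^2=\frac1{mr}\sum_i\sum_{k\le K}r_k\|u_i\|\,\mathbb E\|y_{ik}\|^2 .
$$
The fourth-moment assumption gives $\mathbb P(\|\xi_i\|>\|u_i\|/2)=O(n^{-2})$. Outside this event, $\|u_i\|\le2\|z_i\|$. On it, we use $\|s_{ik}-\hat w_i\|\le2$. Since $\mathbb E\|z_i\|=O(1)$, inequality (8) yields
$$
\|(s_{ik}-\hat w_i)\|_*\le\delta_n,\qquad \delta_n=O\big(n^{-1/(d-1)}\big), \tag{9}
$$
uniformly in $\lambda$ and in the selection.

Put $e_i=u_i/\|u_i\|$ and $\mathcal L(\lambda)=\|(\hat w_i-e_i)\|_*$. For a unit vector $s$ we have $\langle s,u_i\rangle=\|u_i\|(1-\|s-e_i\|^2/2)$. Hence, with $\bar u=m^{-1}\sum_i\|u_i\|$ and $x=\lambda/(n+\lambda)$,
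$$
\frac{W_{\rm str}(\lambda)}{mr}=\bar u-\frac12\|(s_{ik}-e_i)\|_*^2,\qquad w_n(x)=\bar u-\frac12\mathcal L(\lambda)^2 .
$$
At $\lambda=0$ we have $\|\hat w_i-e_i\|\le2\|\xi_i\|/\|u_i\|$, so $\mathcal L(0)=O(n^{-1/2})$.

Suppose that $W_{\rm str}(\lambda)\ge W_{\rm str}(0)$. Applying (9) at $\lambda$ and at $0$, with the triangle inequality, gives $\mathcal L(\lambda)\le\mathcal L(0)+2\delta_n$. Integrating the first inequality in (6), we obtain
$$
c_0x^2-\frac{2B_0x}n\le2\big(w_n(0)-w_n(x)\big)=\mathcal L(\lambda)^2-\mathcal L(0)^2\le4\delta_n\mathcal L(0)+4\delta_n^2 .
$$
Thus
$$
x=O\big(n^{-1}+\delta_n+\delta_n^{1/2}n^{-1/4}\big).
$$
This is $O(n^{-3/4})$ for $d=2$ and $O(n^{-1/(d-1)})$ for $d\ge3$. The theorem follows from $\lambda=nx/(1-x)$. ∎
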